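# One Telescoping Sum: A Simpler Proof of the FlashAttention Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** FlashAttention computes exact attention on $N$ tokens of dimension $d$ with $\Theta(N^2d^2/M)$ accesses to slow memory, given a fast memory of size $M$. Known proofs of its exactness work out the numerator and the denominator of the softmax average, usually together with a running maximum. We show that none of these has to be evaluated. The *weighted error* of an output row obeys one additive identity, and its increments sum to zero. Together with a direct count of transfers, this proves the main result of Dao, Fu, Ermon, Rudra and Ré for their original algorithm and their whole range $d\le M\le Nd$, with explicit constants.

## 1 Introduction

On a GPU, much of the cost of attention comes from moving data between large, slow memory (HBM) and small, fast memory (SRAM). FlashAttention [1] lowers this cost by processing keys in blocks and revising the output after each block. Its main guarantee has two parts: the revisions end at the exact answer [1, Theorem 1], and they take $\Theta(N^2d^2/M)$ HBM accesses [1, Theorem 2].

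Most of the work lies in exactness. The original proof carries three formulas through an induction. Later proofs are shorter [2, 3, 4] but follow the same plan: determine the partial numerator, determine the partial denominator, and divide.

We follow the error instead. The correct output is the point about which the weighted deviations of the values cancel. Measured from that point, each step of the algorithm adds one block of those deviations to its weighted error. After the last block, the error is zero.

- **One identity.** Exactness follows from a single telescoping sum. The proof needs no formula for the running maximum or the normalizer, and no merge operator.
- **One count.** Every update of a row moves $3d+4$ words, which gives the number of HBM accesses exactly.
- **Full strength.** We prove both theorems for the unmodified algorithm, without divisibility assumptions or outside results. The lower bound and block-sparse extension of [1] follow in a few lines.

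## 2 Background

### 2.1 Cost Model

We use the conventions of the proofs in [1].

**Arithmetic.** A word holds one real number. Arithmetic operations, comparisons and exponentials are exact and cost $O(1)$ FLOPs each. We set $e^{-\infty}=0$.

**Memory.** Inputs begin in HBM and the output must be written there. An *access* moves one word between HBM and SRAM. *Additional memory* means HBM used for anything except the inputs and output.

**SRAM size.** The capacity $M$ is understood up to a constant factor. The statement in [1] requires this reading, since at $M=d$ one key and one value already occupy $2M$ words.

### 2.2 Standard Attention Implementation

The inputs are $\mathbf Q,\mathbf K,\mathbf V\in\mathbb R^{N\times d}$. The goal is $\mathrm{softmax}(\mathbf Q\mathbf K^\top)\mathbf V$, with the softmax taken along rows. Write $k_c$ and $v_c$ for the rows of $\mathbf K$ and $\mathbf V$. For a row $q$ of $\mathbf Q$, put $s_c=q\cdot k_c$. By definition, the corresponding output row is the average $x$ of the $v_c$ with weights $e^{s_c}$. That is,

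$$\sum_{c=1}^N e^{s_c}(v_c-x)=0. \tag{1}$$

**Algorithm 0: Standard attention.**

1. Read $\mathbf Q,\mathbf K$ and write $\mathbf S=\mathbf Q\mathbf K^\top$.
2. Read $\mathbf S$ and write $\mathbf P=\mathrm{softmax}(\mathbf S)$.
3. Read $\mathbf P,\mathbf V$ and write $\mathbf O=\mathbf P\mathbf V$.

As in [1], each step of this baseline is charged for reading its operands once and writing its result once. Section 5 discusses this convention.

## 3 FlashAttention: Algorithm, Analysis, and Extensions

We state the algorithm and its guarantees here. The proofs are in Appendices B and C.

### 3.1 The Algorithm, One Row at a Time

The matrix operations in Algorithm 1 of [1] act separately on the rows of a query block. We therefore write them for a single row, leaving the arithmetic and the transfers unchanged. Each query row $q$ has its own output row $o\in\mathbb R^d$ and its own scalars $\ell,m$.

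**Algorithm 1: FlashAttention [1].**

1. Let $B_c=\lceil M/(4d)\rceil$ and $B_r=\min(B_c,d)$. Cut the key indices into $T_c=\lceil N/B_c\rceil$ blocks of size $B_c$, and the queries into blocks of size $B_r$. The last block of each kind may be shorter.
2. For every row, write $(o,\ell,m)=(0,0,-\infty)$ to HBM.
3. **For** each key block $J$:
4. &emsp;Load $k_c,v_c$ for $c\in J$.
5. &emsp;**For** each query block, and for all its rows at once:
6. &emsp;&emsp;Load $q,o,\ell,m$.
7. &emsp;&emsp;For $c\in J$ compute $s_c=q\cdot k_c$. Set $\tilde m=\max_{c\in J}s_c$, $\;p_c=e^{s_c-\tilde m}$, $\;m'=\max(m,\tilde m)$.
8. &emsp;&emsp;Set $\ell'=e^{m-m'}\ell+e^{\tilde m-m'}\sum_{c\in J}p_c$.
9. &emsp;&emsp;Set $o'=\big(e^{m-m'}\ell\,o+e^{\tilde m-m'}\sum_{c\in J}p_cv_c\big)/\ell'$.
10. &emsp;&emsp;Overwrite $(o,\ell,m)$ in HBM with $(o',\ell',m')$.
11. Return the matrix $\mathbf O$ with rows $o$.

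We call one execution of lines 6–10 for one row a *visit*. Each row gets one visit per key block.

**Theorem 1.** *The output of Algorithm 1 is $\mathrm{softmax}(\mathbf Q\mathbf K^\top)\mathbf V$. The algorithm performs $O(N^2d)$ FLOPs and uses $O(N)$ additional memory.*

The proof follows the weighted error $e^m\ell\,(o-x)$. A visit adds to it exactly the terms of (1) with $c\in J$.

### 3.2 Analysis: IO Complexity

**Theorem 2.** *Suppose $d\le M\le Nd$. Then Algorithm 0 makes $\Theta(Nd+N^2)$ HBM accesses, and Algorithm 1 makes $\Theta(N^2d^2/M)$. More precisely, the first count is $4Nd+4N^2$, and the second lies between $3N^2d^2/M$ and $40N^2d^2/M$.*

The reason is that there are $NT_c$ visits, each moves $\Theta(d)$ words, and $T_c=\Theta(Nd/M)$. No algorithm improves on this rate throughout the range of $M$.

**Proposition 3.** *No exact attention algorithm makes $o(N^2d^2/M)$ HBM accesses for every $M\in[d,Nd]$.*

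### 3.3 Extension: Block-Sparse FlashAttention

As in [1], suppose here that $B_r$ and $B_c$ divide $N$, and that a fixed mask keeps a fraction $s$ of the pairs (query block, key block). The block-sparse algorithm runs lines 6–10 only on the kept pairs.

**Proposition 4.** *For $d\le M\le Nd$, the block-sparse algorithm makes $\Theta(Nd+sN^2d^2/M)$ HBM accesses. Every row that keeps at least one key ends with the exact attention output over its kept keys.*

## 4 Comparison with Earlier Proofs

**Exactness.** The table lists what each argument determines about a row, and what else it uses.

| Argument | Quantities determined | Other steps |
|---|---|---|
| Original induction [1] | maximum, denominator, output | softmax of a concatenation; seven-line matrix calculation |
| Monoid [2] | maximum, denominator, numerator | conversion maps; monoid laws; final quotient |
| Summaries [3, Lemma 3.1] | maximum, denominator, numerator | merge rule for disjoint key sets; final quotient |
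| Accumulator invariant [4, 5] | denominator, numerator | final quotient; cancellation of the shift |
| This paper | weighted error | one telescoping sum |

The briefest earlier proof we know is that of Bentley et al. [3], which leaves the componentwise check of the merge rule to the reader. The accumulator argument tracks the fewest quantities. The three middle rows concern a variant that postpones division to the end, so they reach Algorithm 1 only after identifying the stored numerator with $\ell o$.

Our identity (2) is a linear combination of the known numerator and denominator recurrences. The gain comes from forming this combination *before* summing. Its total is zero by the definition of attention, so neither recurrence has to be solved. We have not seen the algorithm verified in this way. The earlier proofs are already elementary, and the saving over the best of them is correspondingly modest.

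**Access count.** Counting passes over the queries is the idea of [1], and we claim no new idea there. We shorten the bookkeeping by replacing the three block-size constraints of [1] with the single inequality $B_cd\le M$. The count itself does not involve $B_r$.

## 5 Limitations and Future Directions

**Rounding.** Like the theorems of [1] reproved here, our proof concerns the forward pass in exact arithmetic. It does not explain the choice of the maximum in line 7, which serves to prevent overflow. Adding rounding terms to (2) might give a short floating-point analysis.

**The baseline with small SRAM.** The charge for Algorithm 0 ignores reloads within a step, so it is always a lower bound on the true traffic. For $M\ge d^2$ it is attained up to a constant: hold $d$ rows of $\mathbf K$ at a time in step 1, scan each row three times in step 2, and hold $d$ rows of $\mathbf O$ at a time in step 3. For $M=o(d^2)$ and $N\ge d$, classical matrix multiplication needs $\Omega(N^2d/\sqrt M)$ accesses [6, 7]. In that regime the baseline's upper bound, both here and in [1], depends on the convention. The count for Algorithm 1 includes every reload.

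**Optimality at a fixed $M$.** Proposition 3 has the same scope as in [1]. Saha and Ye [7] prove a matching lower bound at each $M\ge d^2$ for algorithms that compute the scores. We do not reprove that later result.

## References

[1] T. Dao, D. Y. Fu, S. Ermon, A. Rudra, C. Ré. FlashAttention: Fast and memory-efficient exact attention with IO-awareness. arXiv:2205.14135, 2022.

[2] C.-C. Hsu, X.-D. Ma, W.-T. Liao, C.-M. Lee. ELSA: Exact linear-scan attention for fast and memory-light vision transformers. arXiv:2604.23798, 2026.

[3] R. Bentley, Y. Chen, R. Chowdhury, A. Gregory. Locality, parallelism, and sparsity in exact self-attention on multicores. arXiv:2612.47712.

[4] Z. Li, Z. Yang, M. He, Z. Li, A. Gupta, K. Yang. VeriTile: Machine-checked verification of Triton kernels with LLM agents. arXiv:2612.23724, 2026.

[5] M. N. Rabe, C. Staats. Self-attention does not need $O(n^2)$ memory. arXiv:2112.05682, 2021.

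[6] J.-W. Hong, H. T. Kung. I/O complexity: The red-blue pebble game. STOC, 1981.

[7] B. Saha, C. Ye. The I/O complexity of attention, or how optimal is Flash Attention? arXiv:2402.07443, 2024.

[8] M. Milakov, N. Gimelshein. Online normalizer calculation for softmax. arXiv:1805.02867, 2018.

[9] H. Jang et al. MnnFast: A fast and scalable system architecture for memory-augmented neural networks. ISCA, 2019.

[10] Z. Ye. From online softmax to FlashAttention. Course notes, University of Washington, 2023.

[11] D. H. D. West. Updating mean and variance estimates: An improved method. *Communications of the ACM* 22(9), 1979.

[12] K. Alexandridis, V. Titopoulos, G. Dimitrakopoulos. FLASH-D: FlashAttention with hidden softmax division. arXiv:2505.14201, 2025.

[13] K. Hong et al. FlashDecoding++: Faster large language model inference on GPUs. arXiv:2311.01282, 2023.

[14] S. Achanta. FoldAttention: Declared-reference softmax for fast decode and deterministic backward. arXiv:2609.33410, 2026.

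[15] A. Aggarwal, J. S. Vitter. The input/output complexity of sorting and related problems. *Communications of the ACM* 31(9), 1988.

[16] V. Abbott, G. Zardini. FlashAttention on a napkin: A diagrammatic approach to deep learning IO-awareness. arXiv:2412.03317, 2024.

## A Related Work

**Online Softmax.** The recurrence for $(m,\ell)$ is due to Milakov and Gimelshein [8]. Jang et al. [9] postponed the softmax division, and Rabe and Staats [5] combined that device with a running maximum. Ye [10] derives FlashAttention from online softmax. Multiplying the state by $e^m$ to make its updates additive is explicit in Hsu et al. [2]. We use that step, and their argument is the closest to ours.

**Weighted Means.** Equation (1) is the classical balance condition for a center of mass. Incremental updates of weighted means are also classical [11]. FLASH-D [12] treats the attention update as a convex combination in order to simplify hardware.

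**Other Shifts.** Our proof is unchanged if $\tilde m$ and $m'$ are arbitrary real numbers, or if the key blocks arrive in another order. Both freedoms are known and are used in kernels [13, 14].

**IO Complexity.** The two-level memory model goes back to [6, 15]. Abbott and Zardini [16] obtain transfer counts for tiled attention from diagrams, and Bentley et al. [3] give a cache-oblivious algorithm.

## B Proofs

**Proof of Theorem 1.** Fix a row, and let $x$ be its correct output, as in (1). In every visit $m'$ is finite, and $\ell'>0$ because line 8 adds positive terms to a nonnegative one.

Multiply line 9 by $\ell'$, subtract $x$ times line 8, and multiply by $e^{m'}$. Since $e^{\tilde m}p_c=e^{s_c}$, this gives

$$e^{m'}\ell'\,(o'-x)\;=\;e^{m}\ell\,(o-x)+\sum_{c\in J}e^{s_c}(v_c-x). \tag{2}$$

The quantity $e^m\ell\,(o-x)$ starts at $0$, and the blocks $J$ partition $\{1,\dots,N\}$. So it ends at $\sum_{c=1}^N e^{s_c}(v_c-x)$, which is $0$ by (1). The final $e^m\ell$ is positive, so the final $o$ equals $x$.

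A visit costs $O(|J|d)$ FLOPs. Hence one row costs $O(Nd)$, and all rows together cost $O(N^2d)$. The additional memory consists of the two scalars $\ell,m$ for each row. ∎

**Proof of Theorem 2.** The three steps of Algorithm 0 cost $2Nd+N^2$, $2N^2$ and $N^2+2Nd$ accesses, which sum to $4Nd+4N^2$.

In Algorithm 1, line 2 writes $(d+2)N$ words, and line 4 loads $2Nd$ words in total. Each of the $NT_c$ visits loads $2d+2$ words and writes $d+2$. The number of accesses is therefore exactly

$$(3d+2)N+(3d+4)\,NT_c. \tag{3}$$

For $y\ge1$ we have $y/4\le\lceil y/4\rceil\le y$. Taking $y=M/d$ gives $M/4\le B_cd\le M$. Since also $Nd/M\ge1$,

$$\frac{Nd}{M}\;\le\;T_c\;\le\;\frac{4Nd}{M}+1\;\le\;\frac{5Nd}{M}. \tag{4}$$

Thus (3) is at least $3N^2d^2/M$, and at most $5Nd+35N^2d^2/M\le40N^2d^2/M$.

Finally, the algorithm fits in SRAM. It holds a constant number of arrays there, each of shape at most $B_c\times d$, $B_r\times d$ or $B_r\times B_c$. Since $B_r=\min(B_c,d)$, each has at most $B_cd\le M$ entries. ∎

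**Proof of Proposition 3.** At $M=Nd$ such an algorithm would make $o(Nd)$ accesses, too few to write the $Nd$ output entries. ∎

## C Extension Details

**Proof of Proposition 4.** Lines 2 and 4 cost the same as before, and there are now $sNT_c$ visits. The total is $(3d+2)N+(3d+4)sNT_c$, which is $\Theta(Nd+sN^2d^2/M)$ by (4).

For a row with at least one kept key, define $x$ by (1) with the sum restricted to its kept keys. The blocks that visit this row partition those keys, so summing (2) over its visits again gives $o=x$. ∎
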